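\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Proba}{\mathbf{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Tr}{Tr}

\title{Dropping the border: negative dependence\\ for the minors of a distance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

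\begin{document}
\maketitle

\begin{abstract}
Extended L-ensembles turn a distance matrix $D$ into a determinantal point
process (DPP) by bordering its principal submatrices with ones. We ask what
happens if the border is dropped, so that a set $X$ of size $m$ is drawn with
probability proportional to $|\det D_X|$.

The kernel is then indefinite, and the process is in general neither a
fixed-size DPP nor strongly Rayleigh. We prove that it is nevertheless
negatively associated, for every distance of negative type and every $m\ge4$.
This fails for $m=3$. It follows that the process consists of the extended
L-ensemble of size $m-1$ and one further point. It can be sampled exactly, and
for powers of the Euclidean distance it is covariant under M\"obius
transformations.

We also treat kernels with one positive eigenvalue and a non-zero diagonal,
such as multiquadrics. Their pair correlation is at most $1+1/(m(m-2))$, and
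this constant is optimal for every $m\ge3$.
\end{abstract}

\tableofcontents

\section*{Introduction}

Determinantal point processes are a standard way of drawing diverse subsets
from a ground set. In a fixed-size L-ensemble \cite{KT}, a set $X$ of $m$ items
has probability proportional to $\det L_X$, where $L$ is a positive
semi-definite similarity matrix. Positivity is used twice: it makes the minors
non-negative, and it makes the process repulsive, in the strong sense of
negative association \cite{Lyons,BBL}.

Data often come with distances rather than similarities. Take distinct points
$x_1,\dots,x_n\in\R^d$ and
\begin{equation}\label{eq:power}
D=\big[\norm{x_i-x_j}^\beta\big]_{i,j},\qquad 0<\beta<2 .
\end{equation}
The matrix $-D$ is only conditionally positive definite. Tremblay, Barthelm\'e,
Usevich and Amblard \cite{TBUA} showed that such a matrix still defines a DPP,
an \emph{extended} L-ensemble, provided that its submatrices are given a border:
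\begin{equation}\label{eq:bordered}
\Proba(\Y=X)\propto-\det\begin{pmatrix}-D_X&\ones\\ \ones^\top&0\end{pmatrix}.
\end{equation}
They proposed \eqref{eq:bordered} as a default DPP, since it has no length
scale to tune.

The border is not needed to fix the sign. Schoenberg \cite{Schoenberg} proved
that $(-1)^{m-1}\det D_X>0$ whenever $|X|=m\ge2$, and Micchelli \cite{Micchelli}
proved the same for multiquadrics. The simpler formula
\begin{equation}\label{eq:unbordered}
\Proba(\X=X)\propto|\det D_X|,\qquad |X|=m,
\end{equation}
therefore defines a process with an explicit normalisation constant. Our
question is whether the border is needed for \emph{repulsion}.

It is not, as soon as $m\ge4$. More precisely, consider the pair correlation
\[
g(i,j)=\frac{\Proba(i,j\in\X)}{\Proba(i\in\X)\,\Proba(j\in\X)},\qquad i\neq j,
\]
which is one minus the repulsion index of \cite{TBUA}. We determine its supremum
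over all kernels with non-negative diagonal, positive off-diagonal entries and
exactly one positive eigenvalue:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|cc}
 & $m=3$ & $m\ge4$\\ \hline
zero diagonal (distance matrices) & $4/3$ & $1$\\
any diagonal & $4/3$ & $1+\frac{1}{m(m-2)}$
\end{tabular}
\end{center}
The entry $1$ is our main result, and it implies negative association. It covers
\eqref{eq:power}, tree metrics, resistance distances, and every other distance
of negative type.

The usual proof of negative association for fixed-size DPPs goes through the
strong Rayleigh property \cite{BBL}. We show that \eqref{eq:unbordered} can lack
that property at every size $m\ge4$. Negatively associated laws that are not
strongly Rayleigh are known, for instance among matroids \cite{CW}, but we know
of no earlier family given by the minors of a symmetric matrix. The theory of
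Lorentzian polynomials \cite{BH,ALOV} does apply, as we shall check, but its
general bound is $g\le2(1-1/m)$. That bound is attained in the limit for $m=3$,
and tends to $2$ as $m$ grows, while both rows of the table tend to $1$.

Minors of distance matrices have mostly been studied for trees, where
combinatorial formulas are available \cite{GP,RSW}. Determinantal sampling
outside the symmetric positive semi-definite case has been developed for
non-symmetric kernels with $L+L^\top\succeq0$ \cite{AASV}, a condition that $-D$
does not satisfy. We are not aware of previous work on the law
\eqref{eq:unbordered}.

\subsection*{Structure of the paper}
Section~\ref{sec:background} collects the background. Section~\ref{sec:def}
defines unbordered ensembles, relates them to extended L-ensembles, and explains
how to sample them. The correlation inequalities are proved in
section~\ref{sec:corr}. Section~\ref{sec:notdpp} shows that the processes are
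not DPPs in disguise, with one proof deferred to the appendix.
Section~\ref{sec:app} applies the results to the default DPP and to random
forests, and section~\ref{sec:conclusion} lists what is left open.

\section{Definitions and background}\label{sec:background}

The ground set is $\Omega=\{1,\dots,n\}$ and all matrices are real. We write
$A_{X,Y}$ for the submatrix with rows in $X$ and columns in $Y$, and set
$A_X=A_{X,X}$ and $J=\ones\ones^\top$.

\subsection{A lemma on symmetric polynomials}

Given real numbers $\lambda_a$, let $e_j$ be their elementary symmetric
polynomials, so that $\prod_a(1+t\lambda_a)=\sum_je_jt^j$. We write $e^{(a)}_j$
when $\lambda_a$ is left out, and $e^{(ab)}_j$ when $\lambda_a$ and $\lambda_b$
are. Newton's inequality $e_j^2\ge e_{j-1}e_{j+1}$ holds whatever the signs of
the $\lambda_a$. We need a refinement involving four consecutive terms.
Refinements of this kind appear in \cite{Rosset,HJ}, and the use of Rolle's
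theorem to prove them is classical.

\begin{lemma}\label{lem:convex}
Let $f_j$ be the elementary symmetric polynomials of $N$ positive numbers. Put
$s_j=jf_j/f_{j-1}$ for $1\le j\le N$, and $s_j=0$ for $j>N$. Then the sequence
$(s_j)_{j\ge1}$ is non-increasing and convex.
\end{lemma}

\begin{proof}
We show that $s_{k+1}\le s_k$ and $s_{k+2}\ge2s_{k+1}-s_k$. This is clear for
$k\ge N$, so let $k<N$. By Rolle's theorem, the derivative of order $k-1$ of
$\sum_jf_jt^j$ equals $(k-1)!\,f_{k-1}\prod_l(1+ty_l)$, with at least two
factors and all $y_l>0$. Rescale the variables so that $\sum_ly_l=1$, and put
$p_2=\sum_ly_l^2<1$ and $p_3=\sum_ly_l^3$. Comparing coefficients gives
\[
s_k=1,\qquad s_{k+1}=1-p_2,\qquad s_{k+2}=\frac{1-3p_2+2p_3}{1-p_2}.
\]
By Cauchy--Schwarz $p_3\ge p_2^2$, so $s_{k+2}\ge1-2p_2$.
\end{proof}

\subsection{Extended L-ensembles}

A DPP is a random set $\Y$ with $\Proba(X\subseteq\Y)=\det K_X$ for a symmetric
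marginal kernel $0\preceq K\preceq I$. A fixed-size DPP is a DPP conditioned on
its size. Complements of DPPs are DPPs, and so is $\Y\setminus T$ given
$T\subseteq\Y$.

Following \cite{TBUA}, call $(L;V)$ a \emph{nonnegative pair} if
$V\in\R^{n\times p}$ has full column rank, and $L$ is symmetric and positive
semi-definite on the kernel of $V^\top$. It is proved there that the DPPs are
exactly the laws
\begin{equation}\label{eq:ele}
\Proba(\Y=X)\propto(-1)^p\det\begin{pmatrix}L_X&V_{X,:}\\ V_{X,:}^\top&0\end{pmatrix}
\end{equation}
with $(L;V)$ a nonnegative pair. Ordinary L-ensembles are the case $p=0$, or
equivalently $\Proba(\Y=\varnothing)=\det(I-K)>0$. We write $|DPP|_m(L;V)$ for
\eqref{eq:ele} conditioned on size $m$. We shall use another observation from
\cite{TBUA}: the determinant in \eqref{eq:ele} does not change when
$VW^\top+WV^\top$ is added to $L$.

\subsection{Negative dependence}

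Let $\X$ be a random set of fixed size $m$, with generating polynomial
$F(z)=\sum_X\Proba(\X=X)\prod_{i\in X}z_i$. It is \emph{negatively correlated}
if $\Proba(i,j\in\X)\le\Proba(i\in\X)\Proba(j\in\X)$ for $i\ne j$. It is
\emph{negatively associated} if increasing functions of $\X\cap S$ and of
$\X\setminus S$ have non-positive covariance, for every $S\subseteq\Omega$. It
is \emph{strongly Rayleigh} if $F$ has no zero with all $\operatorname{Im}z_i>0$.
It is \emph{strongly log-concave} if $F$ and its non-zero partial derivatives of
all orders are log-concave on the positive orthant.

We rely on the following published results.
\begin{enumerate}
\item[(R1)] Fixed-size DPPs are strongly Rayleigh. Strongly Rayleigh laws are
negatively correlated, and remain strongly Rayleigh when conditioned on
$i\in\X$ or on $i\notin\X$ \cite{BBL}.
\item[(R2)] A law is strongly Rayleigh if and only if
$\partial_iF\,\partial_jF\ge F\,\partial_i\partial_jF$ on all of $\R^n$, for all
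$i\neq j$ \cite{Branden}.
\item[(R3)] Suppose that a class of fixed-size laws is closed under conditioning
on $i\in\X$ and on $i\notin\X$, and that all its members are negatively
correlated. Then all its members are negatively associated \cite{FM}; see also
\cite[section 4]{BBL}.
\item[(R4)] Fixed-size strongly Rayleigh laws are strongly log-concave, and
strong log-concavity passes to limits. If $m\ge3$, every $m$-set has positive
probability and every $\partial_iF$ is strongly log-concave, then so is $F$
\cite[section 2]{BH}.
\end{enumerate}

\section{Unbordered ensembles: point processes from indefinite kernels}\label{sec:def}

\subsection{Lorentzian matrices}

\begin{definition}
A symmetric matrix $A$ of order $n\ge2$ is \emph{Lorentzian} if its diagonal
entries are non-negative, its other entries are positive, and it has exactly one
positive eigenvalue. It is \emph{hollow} if its diagonal is zero.
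\end{definition}

Given the signs of the entries, the eigenvalue condition holds as soon as $A$ is
negative semi-definite on some hyperplane. The class is closed under taking
principal submatrices of order at least two, and under $A\mapsto SAS$ with $S$
diagonal and positive.

\begin{example}
A distance is of \emph{negative type} if its matrix $D$ is negative
semi-definite on $\ones^\perp$, that is, if $(-D;\ones)$ is a nonnegative pair.
Such a matrix is hollow and Lorentzian. Examples are \eqref{eq:power}
\cite{Schoenberg}, its limiting case $\beta=2$, and the resistance distance on a
connected graph, which includes tree metrics. The multiquadric matrix
$[(1+\norm{x_i-x_j}^2)^{1/2}]_{i,j}$ is Lorentzian but not hollow
\cite{Micchelli}.
\end{example}

Call a Lorentzian matrix \emph{regular} if none of its principal minors of order
at least two vanishes.

\begin{lemma}\label{lem:regular}
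Let $A$ be Lorentzian. Then $|\det A_X|=-\det(-A_X)$ for every non-empty $X$.
Moreover, $A$ is a limit of regular Lorentzian matrices with the same diagonal.
\end{lemma}

\begin{proof}
The first claim is clear for $|X|=1$. For $|X|\ge2$ it holds because $A_X$ has
exactly one positive eigenvalue. Let $\phi$ be the Perron vector of $A$, whose
entries are positive. Then $A$ is negative semi-definite on $\phi^\perp$, and
$A+\varepsilon(\phi\phi^\top-\diag(\phi_i^2))$ is negative definite there for
$\varepsilon>0$. Each of its principal submatrices of order $r\ge2$ thus has
$r-1$ negative eigenvalues, besides its positive Perron eigenvalue.
\end{proof}

\subsection{Definition}

\begin{definition}[Unbordered ensemble]
Let $A$ be Lorentzian and $2\le m\le n$, and assume that some principal minor of
order $m$ is non-zero. We write $\X\sim\U_m(A)$ if
\[
\Proba(\X=X)=\frac{|\det A_X|}{Z}\qquad\text{for }|X|=m .
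\]
\end{definition}

By lemma~\ref{lem:regular}, $-Z$ is the $m$-th elementary symmetric polynomial
of the eigenvalues of $-A$. Replacing $A$ by $SAS$ multiplies the weight of $X$
by $\prod_{i\in X}S_{ii}^2$. Our inequalities therefore remain true when the
items are given arbitrary positive weights.

\begin{remark}\label{rem:pencil}
For $D$ as in \eqref{eq:power}, consider the pencil $cJ-D$. When $c$ is large
and positive, its minors of order $m$ define a fixed-size L-ensemble, which
converges to $|DPP|_m(-D;\ones)$ as $c\to+\infty$ \cite{TBUA}. The minors are
affine in $c$, so the same limit is reached as $c\to-\infty$. For $c\le0$ the
law is $\U_m(D-cJ)$. Unbordered ensembles are thus what one finds by following
this pencil past the extended L-ensemble.
\end{remark}

\subsection{Conditioning on one point}

Any point of the sample can play the role of the border.

\begin{proposition}\label{prop:palm}
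Let $\X\sim\U_m(A)$, let $\Proba(i\in\X)>0$, and put $R=\Omega\setminus\{i\}$.
Given $i\in\X$, the set $\X\setminus\{i\}$ is a fixed-size DPP. If $A_{ii}=0$,
its law is $|DPP|_{m-1}(-A_R;A_{R,i})$.
\end{proposition}

\begin{proof}
If $A_{ii}>0$, the Schur complement $M=-A_R+A_{R,i}A_{i,R}/A_{ii}$ is positive
semi-definite, by additivity of inertia, and
$|\det A_{Y\cup\{i\}}|=A_{ii}\det M_Y$.

If $A_{ii}=0$, then $-\det(-A_{Y\cup\{i\}})$ is the right-hand side of
\eqref{eq:ele} for the stated pair. To see that this pair is nonnegative, take
$y\in\R^n$ with $y_i=0$ and $(Ay)_i=0$. Changing the coordinate $y_i$ does not
change $y^\top Ay$, and a suitable change makes $y$ orthogonal to the Perron
vector. Hence $y^\top Ay\le0$.
\end{proof}

\begin{corollary}\label{cor:slc}
For $m\ge3$, the law $\U_m(A)$ is strongly log-concave.
\end{corollary}

\begin{proof}
For regular $A$, combine proposition~\ref{prop:palm} with (R1) and (R4). The
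general case follows from lemma~\ref{lem:regular}.
\end{proof}

\subsection{A signed mixture representation, and sampling}

Write $-A=U\diag(\lambda_0,\dots,\lambda_{n-1})U^\top$, with $U$ orthogonal and
$\lambda_0<0$. The Cauchy--Binet formula gives
\[
\Proba(\X=X)=\sum_{|Y|=m}\omega(Y)\det(U_{X,Y})^2,\qquad
\omega(Y)=-\frac1Z\prod_{a\in Y}\lambda_a .
\]
This is a mixture of projection DPPs in which the sets $Y$ that omit $0$ carry
non-positive weight. Put $\pi_a=\sum_{Y\ni a}\omega(Y)$ and
$\pi_{ab}=\sum_{Y\ni a,b}\omega(Y)$. The computation of inclusion probabilities
in \cite{BAT} and \cite[appendix A]{TBUA} is linear in $\omega$, so it still
gives
\begin{equation}\label{eq:inclusion}
\Proba(i\in\X)=\sum_a\pi_aU_{ia}^2,\qquad
\Proba(i,j\in\X)=\sum_{a<b}\pi_{ab}\,(U_{ia}U_{jb}-U_{ib}U_{ja})^2 .
\end{equation}

The signs are no obstacle to exact sampling. Draw a first point $i$ with
probability $\Proba(i\in\X)/m$, using \eqref{eq:inclusion}, and then draw the
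other $m-1$ points from the DPP of proposition~\ref{prop:palm}. This requires
one more eigendecomposition than sampling a DPP. Alternatively, by
corollary~\ref{cor:slc} and \cite[theorem 1.1]{ALOV}, the Markov chain that
removes a uniformly chosen point and redraws it has spectral gap at least $1/m$
when $m\ge3$.

\section{Unbordered ensembles: sharp correlation inequalities}\label{sec:corr}

\subsection{Arbitrary diagonal}

\begin{theorem}\label{thm:general}
Let $A$ be Lorentzian, $m\ge3$ and $\X\sim\U_m(A)$. For $i\neq j$,
\[
\Proba(i,j\in\X)\le C_m\,\Proba(i\in\X)\,\Proba(j\in\X),\qquad
C_m=\frac{(m-1)^2}{m(m-2)}=1+\frac1{m(m-2)} .
\]
\end{theorem}

\begin{proof}
We may assume that $A$ is regular and that $\lambda_0=-1$. The other eigenvalues
of $-A$ are then positive, and their sum is at most $1$ because $\Tr A\ge0$. It
suffices to prove that $\pi_a\ge0$ and $\pi_{ab}\le C_m\pi_a\pi_b$ for all
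$a\ne b$. Indeed, \eqref{eq:inclusion} and Lagrange's identity then give
\[
\Proba(i,j\in\X)\le C_m\Big[\Proba(i\in\X)\Proba(j\in\X)
-\Big(\sum_a\pi_aU_{ia}U_{ja}\Big)^2\Big].
\]

First let $a,b\ge1$. Denote by $h_j$ the elementary symmetric polynomials of all
the eigenvalues except $\lambda_a$ and $\lambda_b$, including $\lambda_0$.
Expanding in $\lambda_a$ and $\lambda_b$, and using Newton's inequality,
\[
Z^2(\pi_a\pi_b-\pi_{ab})=\lambda_a\lambda_b\,(h_{m-1}^2-h_mh_{m-2})\ge0 .
\]

Next consider the pair $(0,a)$. Let $e_j$ refer to
$\lambda_1,\dots,\lambda_{n-1}$ only, put $f_j=e_j^{(a)}$, and let $r_j=s_j/j$
with $s_j$ as in lemma~\ref{lem:convex}. Thus $f_j=r_jf_{j-1}$ and $s_1\le1$. We
have $Z=e_{m-1}-e_m$ and
\[
Z\pi_0=e_{m-1},\qquad Z\pi_a=\lambda_af_{m-2}(1-r_{m-1}),\qquad
Z\pi_{0a}=\lambda_af_{m-2}.
\]
These are positive, since $r_{m-1}\le1/(m-1)$. Also
$e_m=r_mf_{m-1}+\lambda_ar_{m-1}f_{m-2}\ge r_me_{m-1}$, so that
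\[
\frac{\pi_{0a}}{\pi_0\pi_a}=\frac{1-e_m/e_{m-1}}{1-r_{m-1}}
\le\frac{1-r_m}{1-r_{m-1}} .
\]
Finally, convexity of $(s_j)$ gives
\[
1\ge s_1\ge s_{m-1}+(m-2)(s_{m-1}-s_m)=(m-1)^2r_{m-1}-m(m-2)r_m .
\]
Since $(m-1)^2-m(m-2)=1$, this says that $1-r_m\le C_m(1-r_{m-1})$.
\end{proof}

\subsection{Zero diagonal}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $D$ be a hollow Lorentzian matrix and $m\ge4$. Then $\U_m(D)$ is negatively
associated. In particular it is negatively correlated.
\end{theorem}

The previous argument cannot give this, because $\pi_{0a}$ exceeds $\pi_0\pi_a$
in general, even for hollow matrices. Instead we eliminate the two items under
study and diagonalise what remains. The next lemma isolates the facts on
symmetric polynomials that we need. It is applied with $k=m-2$, and it is the
only place where $m\ge4$ is used.

\begin{lemma}\label{lem:facts}
Let $\lambda_1,\dots,\lambda_N>0$ and $2\le k\le N$. Define
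\[
\theta_a=\frac{e^{(a)}_k}{e^{(a)}_{k-1}},\qquad
\kappa_{ab}=\frac{\big(e^{(ab)}_{k-1}\big)^2-e^{(ab)}_ke^{(ab)}_{k-2}}
{e^{(a)}_{k-1}\,e^{(b)}_{k-1}}\quad(a\ne b),\qquad
H=\frac{e_1e_{k+1}-e_{k+2}}{e_k},
\]
and $\kappa_{aa}=0$. Then, for all $a$ and $b$:
\begin{enumerate}
\item[(i)] $0\le\kappa_{ab}\le1$ and
$\theta_a-\theta_b=\kappa_{ab}(\lambda_b-\lambda_a)$;
\item[(ii)] $\lambda_a\le e_1-2\theta_a$;
\item[(iii)] $\theta_a(e_1-\theta_a)\ge H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a\neq b$. The lower bound is Newton's inequality. The upper bound holds
because both factors in the denominator are at least $e^{(ab)}_{k-1}$. For the
identity, substitute $e^{(a)}_j=e^{(ab)}_j+\lambda_be^{(ab)}_{j-1}$, and the
same formula with $a$ and $b$ exchanged, into
$e^{(a)}_ke^{(b)}_{k-1}-e^{(b)}_ke^{(a)}_{k-1}$.

(ii) Apply lemma~\ref{lem:convex} to $f_j=e^{(a)}_j$. We get
$2\theta_a\le k\theta_a=s_k\le s_1=e_1-\lambda_a$.

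(iii) Substitute $e_j=f_j+\lambda_af_{j-1}$ and use $\theta_af_{k-1}=f_k$. All
the terms containing $\lambda_a$ cancel, leaving
\begin{align*}
e_k\big[\theta_a(e_1-\theta_a)-H\big]
&=f_1(\theta_af_k-f_{k+1})-\theta_a^2f_k+f_{k+2}\\
&=f_k\Big[s_1\Big(\frac{s_k}{k}-\frac{s_{k+1}}{k+1}\Big)-\frac{s_k^2}{k^2}
+\frac{s_{k+1}s_{k+2}}{(k+1)(k+2)}\Big].
\end{align*}
If $f_k=0$ we are done. Otherwise rescale so that $s_k=1$, and write
$s_{k+1}=1-\delta$ with $0\le\delta\le1$. By lemma~\ref{lem:convex}, $s_1\ge1$
and $s_{k+1}s_{k+2}\ge(1-\delta)(1-2\delta)\ge1-3\delta$. The last bracket is
therefore at least
\[
\frac{1+k\delta}{k(k+1)}-\frac1{k^2}+\frac{1-3\delta}{(k+1)(k+2)}
=\frac{(k-2)(k+1)+k^2(k-1)\delta}{k^2(k+1)(k+2)}\ \ge\ 0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
We first prove that items $1$ and $2$ are negatively correlated. We may assume
that $D$ is regular and that $D_{12}=1$. Let $Z^{11},Z^{10},Z^{01},Z^{00}$ be
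the sums of $|\det D_X|$ over the $m$-sets that contain, respectively, both
items, only the first, only the second, and neither. We must show that
\begin{equation}\label{eq:delta}
\Delta:=Z^{10}Z^{01}-Z^{11}Z^{00}\ge0 .
\end{equation}

\emph{Step 1: a Schur complement.} Put $R=\{3,\dots,n\}$, $u=D_{R,1}$,
$v=D_{R,2}$ and $k=m-2$. The Schur complement of the leading $2\times2$ block of
$-D$ is
\[
G=-D_R+uv^\top+vu^\top .
\]
That block has one negative eigenvalue, and so does the invertible matrix $-D$.
Hence $G$ is positive definite. Let $\lambda_a$ now denote the eigenvalues of
$G$, with elementary symmetric polynomials $e_j$, and let $u_a,v_a$ be the
coordinates of $u,v$ in an orthonormal eigenbasis. Since $D_R$ is hollow,
$\Tr G=2u^\top v$, that is,
\begin{equation}\label{eq:trace}
\sum_au_av_a=\frac{e_1}2 .
\end{equation}

\emph{Step 2: the four sums.} Put $E(t)=\det(I+tG)$ and
$\rho_{uv}=u^\top(I+tG)^{-1}v$, and define $\rho_{uu}$ and $\rho_{vv}$ likewise.
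Let $Y\subseteq R$. First, $|\det D_{Y\cup\{1,2\}}|=\det G_Y$. Second, by the
invariance recalled after \eqref{eq:ele},
\[
|\det D_{Y\cup\{1\}}|=-\det\begin{pmatrix}G_Y&u_Y\\ u_Y^\top&0\end{pmatrix}
=\frac{d}{ds}\det(G+suu^\top)_Y ,
\]
so that $\sum_Yt^{|Y|}|\det D_{Y\cup\{1\}}|=tE(t)\rho_{uu}$. Third, by the
formula for a rank-two update,
\[
\sum_Yt^{|Y|}\det(-D_Y)=\det\big(I+tG-tuv^\top-tvu^\top\big)
=E(t)\big[(1-t\rho_{uv})^2-t^2\rho_{uu}\rho_{vv}\big].
\]
Write $w_{ab}=u_av_b-u_bv_a$. Extracting coefficients gives
\begin{gather*}
Z^{11}=e_k,\qquad Z^{10}=\sum_au_a^2e^{(a)}_k,\qquad Z^{01}=\sum_av_a^2e^{(a)}_k,\\
Z^{00}=\sum_{a<b}w_{ab}^2\,e^{(ab)}_k+2\sum_au_av_ae^{(a)}_{k+1}-e_{k+2}.
\end{gather*}
By Lagrange's identity,
\[
\Delta=\Big(\sum_au_av_ae^{(a)}_k\Big)^2
+\sum_{a<b}w_{ab}^2\big(e^{(a)}_ke^{(b)}_k-e_ke^{(ab)}_k\big)
-2e_k\sum_au_av_ae^{(a)}_{k+1}+e_ke_{k+2}.
\]
Use the notation of lemma~\ref{lem:facts}, and put
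$\tau_a=\lambda_ae^{(a)}_{k-1}/e_k>0$ and $z_a=\tau_au_av_a$. Then
\[
e^{(a)}_k=e_k(1-\tau_a),\qquad e^{(a)}_{k+1}=e_{k+1}-e_k\tau_a\theta_a,\qquad
e^{(a)}_ke^{(b)}_k-e_ke^{(ab)}_k=e_k^2\,\tau_a\tau_b\kappa_{ab}.
\]
Together with \eqref{eq:trace}, these identities give
\begin{equation}\label{eq:key}
\frac{\Delta}{e_k^2}=\Big(\frac{e_1}2-\sum_az_a\Big)^2+2\sum_a\theta_az_a
+\sum_{a<b}\kappa_{ab}\tau_a\tau_bw_{ab}^2-H .
\end{equation}

\emph{Step 3: reduction to two eigenvalues.} Let $z_+$ be the sum of the
positive $z_a$, and $z_-$ the sum of $|z_b|$ over the negative $z_b$. In the
double sum of \eqref{eq:key}, keep only the pairs with $z_a>0>z_b$. For those
pairs, $w_{ab}^2\ge-4u_av_au_bv_b$ gives $\tau_a\tau_bw_{ab}^2\ge4z_a|z_b|$.
Hence $\Delta/e_k^2$ is at least the expectation of
\[
\Phi_{ab}=\Big(\frac{e_1}2-z_++z_-\Big)^2+2\theta_az_+-2\theta_bz_-
+4\kappa_{ab}z_+z_--H ,
\]
where $a$ and $b$ are drawn independently, with probabilities
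$\max(z_a,0)/z_+$ and $\max(-z_b,0)/z_-$. If $z_+$ or $z_-$ is zero, the
corresponding index is chosen arbitrarily.

\emph{Step 4: a sum of squares.} Fix $a$ and $b$, and put
$y=z_++\theta_a-e_1/2$. Completing the square, and using the identity in
lemma~\ref{lem:facts}(i), we find
\[
\Phi_{ab}=(z_--y)^2+\big[\theta_a(e_1-\theta_a)-H\big]
+2\kappa_{ab}z_-\,(2z_++\lambda_b-\lambda_a).
\]
The bracket is non-negative by (iii), and $2z_++\lambda_b-\lambda_a\ge2y$ by
(ii). Since $0\le\kappa_{ab}\le1$,
\[
\Phi_{ab}\ge(z_--y)^2+4\kappa_{ab}z_-y
=(1-\kappa_{ab})(z_--y)^2+\kappa_{ab}(z_-+y)^2\ge0 .
\]
This proves \eqref{eq:delta}.

\emph{Step 5: negative association.} Consider the class formed by the laws
$\U_m(D)$, with $D$ hollow and $m\ge4$, together with all fixed-size strongly
Rayleigh laws. Its members are negatively correlated. Conditioning $\U_m(D)$ on
$i\notin\X$ gives $\U_m(D_{\Omega\setminus\{i\}})$, with the same $m$.
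Conditioning on $i\in\X$ gives a fixed-size DPP, by
proposition~\ref{prop:palm}. By (R1) the class is closed under conditioning, and
(R3) applies.
\end{proof}

\subsection{Sharpness}

A single family of examples shows that the constant in theorem~\ref{thm:general}
and both hypotheses of theorem~\ref{thm:main} are needed. If $A=J-B$ is
Lorentzian, lemma~\ref{lem:regular} gives
\begin{equation}\label{eq:adj}
|\det A_X|=\ones^\top\adj(B_X)\ones-\det B_X .
\end{equation}

\begin{proposition}\label{prop:sharp}
For every $m\ge3$, the constant $C_m$ cannot be lowered. For $m=3$, the constant
$C_3=4/3$ cannot be lowered even among distances of negative type.
\end{proposition}

\begin{proof}
Take $n=N+2$ and
\[
A=J-B,\qquad B=\frac1{m-2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus I_N .
\]
This matrix is negative semi-definite on $\ones^\perp$, hence Lorentzian. For
$m=3$ it is the graph distance on a complete graph with one edge removed. By
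\eqref{eq:adj}, an $m$-set has weight $m-1$, $2$ or $4/(m-2)$ according as it
contains none, one or both of the items $1,2$. As $N\to\infty$, each of these
items is sampled with probability tending to zero, and
\[
g(1,2)\sim\frac{Z^{11}Z^{00}}{Z^{10}Z^{01}}
=\frac{m-1}{m-2}\cdot\frac{\binom N{m-2}\binom Nm}{\binom N{m-1}^2}
=C_m\,\frac{N-m+1}{N-m+2}\longrightarrow C_m .\qedhere
\]
\end{proof}

For $m=3$, eight vertices are enough to see a positive correlation, since then
$Z^{11}Z^{00}=24\cdot40>30^2=Z^{10}Z^{01}$. The entry $1$ in the table of the
introduction is trivially attained when $n=m$, so the table is now established.

\section{Unbordered ensembles are not DPPs}\label{sec:notdpp}

Theorem~\ref{thm:main} would follow from (R1) if $\U_m(D)$ were a fixed-size DPP
with some other kernel. We rule this out in two ways. The first is an explicit
example.

\begin{theorem}\label{thm:notsr}
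Let $m\ge4$, and let the ground set be the $2m+2$ vertices of the regular
cross-polytope in $\R^{m+1}$. For $D=[\norm{x_i-x_j}^\beta]_{i,j}$ with
$\beta=2$, or with $\beta<2$ close enough to $2$, the law $\U_m(D)$ is not
strongly Rayleigh.
\end{theorem}

\begin{proof}
Let $\beta=2$. Up to a constant factor $D=J-B$, where $B$ has one diagonal block
$\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for each antipodal
pair. By \eqref{eq:adj}, an $m$-set has weight $m-1$ if it contains no antipodal
pair, $4$ if it contains exactly one, and $0$ otherwise.

Let $\{1,2\}$ be one of the pairs. In the generating polynomial, give the real
value $y_l/2$ to both variables of the $l$-th remaining pair, for
$1\le l\le m$. Let $e_j$ be the elementary symmetric polynomials of the $y_l$.
Using $\sum_ly_l^2e^{(l)}_{j-1}=e_1e_j-(j+1)e_{j+1}$, we find that the four sums
in \eqref{eq:delta}, weighted by these values, are
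\[
Z^{11}=4e_{m-2},\qquad Z^{10}=Z^{01}=e_1e_{m-2},\qquad Z^{00}=e_1e_{m-1}-e_m .
\]
When $e_1=0$, the difference $\partial_1F\,\partial_2F-F\,\partial_1\partial_2F$
is thus a positive multiple of $e_{m-2}e_m$. Choose the $y_l$ so that
\[
\prod_l(1+ty_l)=
\begin{cases}
(1-t^2)^{m/2}&\text{if $m$ is even},\\
(1-t^2)^{(m-3)/2}(1+t)^2(1-2t)&\text{if $m$ is odd}.
\end{cases}
\]
Then $e_1=0$, and $e_{m-2}e_m$ equals $-m/2$ in the first case and $-2(m-3)$ in
the second. The criterion (R2) fails, and by continuity it also fails for
$\beta$ near $2$.
\end{proof}

The second result covers every exponent, including the basic choice $\beta=1$
of \cite{TBUA}.

\begin{theorem}\label{thm:generic}
Let $m\ge5$ and $n\ge m+6$, and let $D$ be a hollow Lorentzian matrix whose
entries above the diagonal are algebraically independent over $\Q$. Then
$\U_m(D)$ is not a fixed-size DPP. The hypothesis holds for the matrix
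\eqref{eq:power} and almost every $(x_1,\dots,x_n)$, provided that $d\ge n-1$ or
that $\beta$ is irrational.
\end{theorem}

\begin{proof}
See appendix~\ref{app:generic}.
\end{proof}

\section{Application: the default DPP, plus one point}\label{sec:app}

\subsection{A coupling}

In distance geometry, the border of ones is classically read as a point at
infinity. Theorem~\ref{thm:main} turns this reading into a coupling.

\begin{corollary}\label{cor:coupling}
Let $D$ be a hollow symmetric matrix that is negative definite on $\ones^\perp$,
and let $4\le m\le n$. There is a coupling of $\X\sim\U_m(D)$ and
$\Y\sim|DPP|_{m-1}(-D;\ones)$ such that $\Y\subset\X$.
\end{corollary}

\begin{proof}
Add an item $\infty$ to the ground set, and put
$\widehat D=\left(\begin{smallmatrix}D&\ones\\ \ones^\top&0\end{smallmatrix}\right)$.
This matrix is hollow, with positive off-diagonal entries, and it is negative
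semi-definite on the hyperplane $\ones^\perp\times\R$. It is therefore
Lorentzian. Let $\widehat\X\sim\U_m(\widehat D)$. The set $\widehat\X\cap\Omega$
has the law of $\X$ given $\infty\notin\widehat\X$, and the law of $\Y$ given
$\infty\in\widehat\X$. Both events have positive probability. By negative
association, every increasing event is at least as likely under the first law as
under the second. Strassen's theorem provides the coupling.
\end{proof}

The number of points in any region therefore differs by at most one between the
two processes, simultaneously for all regions. In particular, any central limit
theorem for counts of the default DPP, with diverging variance, also holds
without the border.

\begin{example}[Roots of random forests]
Let $D$ be the resistance distance on a connected graph with Laplacian
$\mathcal L$. The matrix $-D$ differs from $2\mathcal L^\dagger$ by a term of
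the form $\ones w^\top+w\ones^\top$. By the description of forest roots in
\cite{TBUA}, $\Y$ is then the set of roots of a uniform rooted spanning forest
with $m-1$ trees. So for $m\ge4$, a set drawn according to the minors of the
resistance matrix consists of these roots and one more vertex. On a tree, the
minors in question are those computed in \cite{RSW}.
\end{example}

\subsection{M\"obius covariance}

Let $D$ be as in \eqref{eq:power}. The fixed-size default DPP is invariant under
similarities, and dropping the border enlarges this symmetry. A M\"obius
transformation $\psi$ with conformal factor $|\psi'|$ satisfies
\[
\norm{\psi(x)-\psi(y)}^2=|\psi'(x)|\,|\psi'(y)|\,\norm{x-y}^2 .
\]
If no item is sent to infinity, moving the ground set by $\psi$ thus replaces
$D$ by $SDS$, with $S_{ii}=|\psi'(x_i)|^{\beta/2}$. The only effect on $\U_m(D)$
is that item $i$ is reweighted by $|\psi'(x_i)|^\beta$.

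The default DPP is this covariant process conditioned to have a point at
infinity, and similarities are the M\"obius transformations that fix that point.
Conditioning on a finite point is no different: the DPP of
proposition~\ref{prop:palm} is the default DPP of the ground set inverted about
$x_i$, with item $j$ reweighted by $D_{ij}^2$.

\section{To conclude}\label{sec:conclusion}

For distances of negative type, the border is what makes the process a DPP, but
from size four onwards it is not needed for negative association or for exact
sampling.

Our results do not cover the exponents $\beta>2$ that are also considered in
\cite{TBUA}. There the minors no longer share a sign: in the plane, $\det D_X$
is positive on the vertices of a square, and negative on an equilateral triangle
together with its centre. We also leave two questions open. We do not know
whether $\U_m(D)$ is strongly Rayleigh for $m\ge4$ on smaller classes, such as
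tree metrics or the matrices \eqref{eq:power} with $\beta$ small. Nor do we have
a direct construction of the extra point in corollary~\ref{cor:coupling}. In the
case of forests, such a construction might lead to a sampler that needs no
eigendecomposition.

\appendix
\section{Generic unbordered ensembles}\label{app:generic}

The proof of theorem~\ref{thm:generic} rests on the fact that a generic kernel
is determined by its minors of order three. We use twice the following
elementary observation: on a set with at least five elements, a real function of
pairs whose sum over every triangle vanishes is zero. A \emph{sign matrix} is a
diagonal matrix with entries $\pm1$.

\begin{lemma}\label{lem:three}
Let $N\ge9$, and let $M$ be a symmetric matrix of order $N$ whose entries
$M_{ij}$, $i\le j$, are algebraically independent over $\Q$.
\begin{enumerate}
\item[(a)] The principal minors of order three generate a field of transcendence
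degree $\binom{N+1}2$.
\item[(b)] If a real symmetric matrix $M'$ has the same principal minors of
order three, then $M'=SMS$ for a sign matrix $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It is enough to prove the same statement for matrices of order $8$. For
this we exhibit a point where the differential of the map from matrices to
minors is injective. In the coordinates $M_{ii}=d_i$ and
$M_{ij}=\sqrt{d_id_j}\,c_{ij}$, the minor on $\{i,j,l\}$ is
\[
d_id_jd_l\,\big(1-c_{ij}^2-c_{jl}^2-c_{il}^2+2c_{ij}c_{jl}c_{il}\big).
\]
Fix $0<\varepsilon<1$. Take $d_i=1$, take $c_{ij}=-\varepsilon$ on the pairs
$12$, $13$ and $45$, and take $c_{ij}=\varepsilon$ on all other pairs. Let
$\sigma_{ijl}$ be the sign of $c_{ij}c_{jl}c_{il}$. Describe a tangent vector by
$h_i=\dot d_i$ and $h_{ij}=-2c_{ij}\dot c_{ij}$. After division by
$1-\varepsilon\sigma_{ijl}$, the differential vanishes if and only if
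\begin{equation}\label{eq:kernel}
(1-2\varepsilon^2+\varepsilon\sigma_{ijl})(h_i+h_j+h_l)+h_{ij}+h_{jl}+h_{il}=0
\end{equation}
for every triple.

Choose distinct $a,b,c\le5$, and let $(a',b',c')$ be any ordering of $(6,7,8)$.
Take the alternating sum of \eqref{eq:kernel} over
$\{a,a'\}\times\{b,b'\}\times\{c,c'\}$. Terms that depend on at most two indices
cancel, so the alternating sum of $\sigma_{ijl}(h_i+h_j+h_l)$ is zero. If $ab$
is the only negative pair within $\{a,b,c\}$, this says that $h_c=h_{c'}$. Using
$ab=45$ with $c\in\{1,2,3\}$, and $ab=12$ with $c\in\{4,5\}$, we find that all
the $h_i$ have a common value $h$. The choice $(a,b,c)=(1,2,3)$ then gives
$12h=0$. Now \eqref{eq:kernel} forces $h_{ij}=0$ for all pairs.

(b) Let $W$ be a set of $8$ indices. The minors of order three within $W$ have
transcendence degree $36$, and they lie in the field generated by the $36$
entries of $M'_W$. Those entries are therefore algebraic over the minors, hence
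over $\Q(M_W)$. The derivations $\partial_{ab}=\partial/\partial M_{ab}$ extend
uniquely to the algebraic closure of $\Q(M)$, and the extensions commute. Since
$N\ge9$, the set $W$ may be chosen to contain $i,j$ and to omit any other given
index. It follows that $\partial_{ab}M'_{ij}=0$ unless
$\{a,b\}\subseteq\{i,j\}$.

For $i\neq j$, put $\gamma_{ij}=\partial_{ij}M'_{ij}$. Apply
$\partial_{ij}\partial_{jl}$, and then $\partial_{il}$, to the identity
$\det M'_{\{i,j,l\}}=\det M_{\{i,j,l\}}$. We obtain
\[
\gamma_{ij}\gamma_{jl}M'_{il}=M_{il},\qquad\gamma_{ij}\gamma_{jl}\gamma_{il}=1 .
\]
Hence $M'_{il}=\gamma_{il}M_{il}$, and $\gamma_{il}$ is real. The numbers
$\log|\gamma_{ij}|$ sum to zero on every triangle, so $\gamma_{ij}=\pm1$. As the
product on each triangle is $1$, we have $\gamma_{ij}=S_{ii}S_{jj}$ for a sign
matrix $S$. Finally, applying $\partial_{ij}$ alone gives $M'_{ll}=M_{ll}$.
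\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:generic}]
Put $L=-D$. The principal minors of $L$ of order at least two, and the
off-diagonal entries of $L^{-1}$, are non-zero. Indeed they are rational
functions of the entries that do not vanish at $D=J-I$. Suppose that $\U_m(D)$
is the law of a DPP $\Y$ conditioned on $|\Y|=m$.

Fix $T$ with $|T|=m-3\ge2$, and let $M$ be the Schur complement of $L_T$ in $L$:
\[
M_{ij}=-D_{ij}+D_{i,T}D_T^{-1}D_{T,j}.
\]
It has order $N=n-m+3\ge9$, and its entries are algebraically independent. This
is because the diagonal entries are non-constant in the disjoint groups of
variables $D_{i,T}$, while each off-diagonal entry has a variable $D_{ij}$ of
its own. Given $T\subseteq\Y$, the set $\Y\setminus T$ is a DPP, with marginal
kernel $K$ say. Its probabilities on triples are proportional to the minors of
$M$. By lemma~\ref{lem:three}(a), their ratios have transcendence degree at
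least $\binom{N+1}2-1$.

This DPP is an L-ensemble. If not, then $\det(I-K)=0$. Multiplying the first
matrix of its nonnegative pair by a positive constant preserves this equation
and the ratios above. We can choose the constant so that $\Tr K$ is rational,
because the expected size either varies continuously and strictly with the
constant, or is an integer. Then $K$ lies on a variety of dimension
$\binom{N+1}2-2$ defined over $\Q$. This is impossible, since the probabilities
are polynomials in $K$ with integer coefficients.

By lemma~\ref{lem:three}(b), the kernel of this L-ensemble is $t_TSMS$, for some
$t_T>0$ and some sign matrix $S$. Consequently
\[
\Proba(\Y=X)=C\,t_T^{|X|-m}\,|\det D_X|\qquad\text{for all }X\supseteq T,
\]
where $C>0$ is fixed by the sets of size $m$ and does not depend on $T$. Sets of
size $m+1$ show that $t_T=t_{T'}$ when $T$ and $T'$ differ by one exchange, so
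all the $t_T$ have a common value $t$.

In particular $\Proba(\Y=\Omega)>0$, so $\Omega\setminus\Y$ is an L-ensemble
with some kernel $Q\succeq0$. By Jacobi's identity for complementary minors, $Q$
and $(tL)^{-1}$ have the same principal minors of order at most three. These
minors determine the diagonal, the squares of the other entries, and their
products around triangles. As no off-diagonal entry vanishes, $Q$ is conjugate
to $(tL)^{-1}$ by a sign matrix. But $L$ has a negative eigenvalue, which is a
contradiction.

It remains to check the last sentence of the theorem. Let $P$ be a non-zero
polynomial with rational coefficients in the entries of \eqref{eq:power}. There
are countably many such $P$, and $P(D)$ is an analytic function on the set of
configurations of distinct points. So it is enough to show that $P(D)$ does not
vanish identically on any connected component of that set.

If $d\ge n-1$, the set is connected, and the matrices $D$ fill an open set of
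hollow matrices, which settles the matter. Now let $\beta$ be irrational. After
relabelling, any component contains the collinear configurations
$x_1<\dots<x_n$. Suppose that $P(((x_j-x_i)^\beta)_{i<j})$ vanishes on them.
Continue this identity analytically along loops of distinct complex numbers, for
which the differences $x_j-x_i$ can be given arbitrary winding numbers. Each
argument of $P$ is then multiplied, independently of the others, by an arbitrary
power of $\exp(2\pi\sqrt{-1}\,\beta)$. Thus $P$ vanishes on a product of
infinite sets, and $P=0$.
\end{proof}

\end{document}
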